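# The Limits of Efficient Accuracy for Differential Privacy Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Barthe, Chadha, Krogmeier, Sistla and Viswanathan measure the accuracy of a private algorithm by the distance to disagreement $\alpha$ beyond which it must reproduce the answer of an ideal program. Their bound on $\alpha$ for the Sparse Vector algorithm is proportional to the length of its output. We determine how far this guarantee extends to ideal programs that compare $m$ query answers with a threshold and compute $\ell$ bits from the comparisons. The mechanism receives the ideal program as a public input, sees only the query answers, and may err with probability $1/4$.

With unbounded time, the best $\alpha$ is known to be $\Theta(\ell/\epsilon)$. Assuming indistinguishability obfuscation and an injective pseudorandom generator, we prove that every polynomial-time $\epsilon$-private mechanism needs $\alpha\ge m^{-\zeta}\sqrt{m\ell}/\epsilon$, for each constant $\zeta>0$ and all large $m$. Adding Laplace noise to every query attains $O(\sqrt{m\ell}\log m/\epsilon)$, so the exponent is tight. For mechanisms that call the ideal program as a black box, we prove a corresponding bound without assumptions.

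Under the same assumptions, we also treat mechanisms that see a whole database of $n$ rows. When $\ell/\epsilon\ge n^{\zeta}$, no polynomial-time mechanism for general ideal programs achieves even $\alpha=n/16$.

## 1 Introduction

A differentially private algorithm cannot agree with a discontinuous ideal computation on every input. Barthe et al. [BCKSV21] capture this with $(\alpha,\beta,\gamma)$-accuracy. The guarantee applies only to inputs that are more than $\alpha$ away from every input with a different ideal answer. They call this distance the *distance to disagreement*, and they show that the standard accuracy claims are instances of their definition.

For example, $\mathsf{Sparse}$ reports the first $c$ of $m$ queries that exceed a threshold. It is $(\alpha,\,2mc\,e^{-\alpha\epsilon/8c},\,0)$-accurate [BCKSV21, §3.5]. Its ideal answer has $\ell\approx c\log m$ bits, so for constant $\beta$ the bound reads $\alpha=O(\ell/\epsilon)$. The number of queries matters only through the length of the answer.

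The definition makes sense for every ideal program, so one may ask whether this guarantee does too. There are two standard ways to obtain a guarantee for a general ideal program, and each has a drawback.

- One can compute the distance to disagreement and use it to calibrate the noise. This gives $\alpha=O(\ell/\epsilon)$, but computing the distance is NP-hard.
- One can add noise to every query and then run the ideal program. This is efficient, but $\alpha$ grows like $\sqrt m$, even when the answer is one bit.

The hardness of computing the distance does not settle the question, since an accurate mechanism need not compute it. We show that, under cryptographic assumptions, the second method is nevertheless close to the best efficient one.

### Technical contributions

We study *privatizers*: mechanisms that take an ideal program as a public input and evaluate it privately. The *margin* of a privatizer is a value $\alpha$ at which it is $(\alpha,1/4,0)$-accurate for every ideal program it accepts. Table 1 summarizes the results.

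**A tight lower bound for efficient mechanisms.** Our main result, Theorem 9, assumes indistinguishability obfuscation and an injective pseudorandom generator. It concerns ideal programs of the same form as $\mathsf{Sparse}$, namely Boolean circuits applied to the outcomes of $m$ threshold tests. Every efficient privatizer that sees only the query answers has margin at least $m^{-\zeta}\sqrt{m\ell}/\epsilon$. The privatizer may read the code of the ideal program and may process the queries offline. The bound holds already for one output bit, where it also allows approximate privacy with $\delta\le\epsilon/400$.

**A technique for hiding disagreement.** We build a function and two nearby inputs, each of which appears to be far from any disagreement although their apparent answers differ. In the black-box model this is a short probabilistic argument (Theorem 5). The difficulty is to give away code for the function. Indistinguishability obfuscation guarantees nothing unless two circuits agree on *all* inputs. We obtain such agreement from a code with two decoding rules, arranged so that one rule succeeds whenever the other's failure would matter.

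**Consequences.** Under the same assumptions, loops give the language $\mathsf{DiPWhile+}$ of [BCKSV21] accuracy that its polynomial-size loop-free Laplace programs cannot match (Corollary 10). The technique also applies to mechanisms that see a whole database, provided $\ell/\epsilon\ge n^\zeta$ (Theorem 11). In that regime there is no generic efficient way to turn a robust algorithm into a private one.

**Table 1.** Bounds on the best margin. "Crypto" is Assumption 1, and $\zeta>0$ is any constant. The first row is known, and the second uses standard techniques.

| Result | Privatizers | Margin | Assumption |
|---|---|---|---|
| Prop. 1, Lemma 3 | unrestricted | $\Theta(\ell/\epsilon)$ | none |
| Prop. 2 | efficient, one call to the ideal program | $O(\sqrt{m\ell}\,\log m/\epsilon)$ | none |
| Thm. 5 | $K$ black-box calls | $\Omega\big(\sqrt{m\ell/\log(2\ell K)}/\epsilon\big)$ | none |
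| Thm. 9 | efficient, given the code | $\ge m^{-\zeta}\sqrt{m\ell}/\epsilon$ | Crypto |
| Thm. 11 | efficient, given $n$ rows, $\ell/\epsilon\ge n^\zeta$ | $>n/16$ | Crypto |

Proofs are in the appendices.

## 2 Definition of the Problem

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\odot$ for the coordinatewise product. We set $\operatorname{sgn}x=1$ if $x\ge0$ and $\operatorname{sgn}x=-1$ otherwise, and apply this to vectors coordinatewise. The distribution $\mathsf{Lap}(\lambda)$ has density $\frac\lambda2e^{-\lambda|x|}$. Throughout, $1\le\ell\le m$, $k=2^\ell$ and $0<\epsilon\le1$.

Let $\mathcal U$ be a set of inputs with a distance $d$. A mechanism $P$ is *$(\epsilon,\delta)$-private* if
$$\Pr[P(u)\in S]\le e^\epsilon\Pr[P(u')\in S]+\delta$$
for all sets $S$ whenever $d(u,u')\le1$. It is *$\epsilon$-private* if this holds with $\delta=0$.

**Definition 1** ([BCKSV21], for $\gamma=0$ and the discrete output distance). The *distance to disagreement* of $f$ at $u$ is
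$$\mathsf{dd}(f,u)=\inf\{d(u,u'):f(u')\ne f(u)\},$$
with $\inf\emptyset=\infty$. A mechanism $P$ is *$(\alpha,\beta,0)$-accurate for $f$* if $\Pr[P(u)=f(u)]\ge1-\beta$ whenever $\mathsf{dd}(f,u)>\alpha$.

Except in Section 6, the input is a vector $q\in\mathbb R^m$ of query answers and $d(q,q')=\|q-q'\|_\infty$. This is the usual setting for $\mathsf{Sparse}$, in which each query has sensitivity one. We place the threshold at $0$.

**Definition 2.** A circuit $C:\{\pm1\}^m\to\{0,1\}^\ell$ defines the *threshold program* $f_C(q)=C(\operatorname{sgn}q)$.

**Example 1.** The ideal versions of $\mathsf{AboveThreshold}$ and $\mathsf{Sparse}$ are threshold programs. Their circuits return the positions of the first one, or the first $c$, entries equal to $+1$.

**Definition 3.** A *privatizer for size $p$* is a randomized map $M(C,q)\in\{0,1\}^\ell$, defined for circuits $C$ of size at most $p$.

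- It is *$(\epsilon,\delta)$-private* if $M(C,\cdot)$ is so for every such $C$.
- It has *margin $\alpha$* if $M(C,\cdot)$ is $(\alpha,1/4,0)$-accurate for $f_C$ for every such $C$.
- A family $(M_m)$ of privatizers for size $p(m)$ is *efficient* if randomized circuits of size $\mathrm{poly}(m)$ sample $M_m(C,q)$ to within total variation distance $o(1)$. This is required uniformly over $C$ and over integer vectors $q$ whose entries have at most $p(m)$ bits.

The parameters $\ell,\epsilon,\delta,\alpha$ may depend on $m$. Every polynomial-time privatizer is efficient in this sense.

## 3 Examples

We record the two mechanisms described in the introduction.

### 3.1 Calibrating to the distance

The following is a form of stability-based selection [DL09, ST13, Vad17]. Let $D=\mathsf{dd}(f_C,q)$. Give $f_C(q)$ weight $e^{\epsilon D}$, give every other output weight $1$, and sample an output in proportion to its weight. If $D=\infty$, output $f_C(q)$.

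**Proposition 1.** *This mechanism is $\epsilon$-private and $\big(\alpha,\frac{k-1}{e^{\epsilon\alpha}+k-1},0\big)$-accurate for every $\alpha\ge0$. In particular, it has margin $\ln(3k)/\epsilon$.*

The distance $D$ can be found with $m$ satisfiability queries. An unconditional version of our main theorem would therefore imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

### 3.2 Adding noise to every query

Fix $\beta\in(0,1)$ and let $\lambda=\epsilon/\sqrt{8m\ln(2k/\beta)}$. With probability $\beta/2$, output a uniform element of $\{0,1\}^\ell$. Otherwise output $f_C(q+Y)$, where the $Y_i$ are independent $\mathsf{Lap}(\lambda)$ variables. The analysis combines advanced composition [DR14] with the folklore use of a uniform output to remove $\delta$.

**Proposition 2.** *This mechanism is $\epsilon$-private and $(\ln(2m/\beta)/\lambda,\beta,0)$-accurate. In particular, for $\beta=1/4$ it has margin $O(\sqrt{m\ell}\,\log(2m)/\epsilon)$.*

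## 4 The Black-Box Lower Bound

All our lower bounds end in a packing argument, in the style of Hardt and Talwar [HT10]. For the rest of the paper, put
$$t=\Big\lfloor\frac{\ln(e(k-1))}{\epsilon}\Big\rfloor,\qquad \delta_0=\frac{\epsilon}{200\,\ell k}.$$
Since $\epsilon\le1$ and $e(k-1)\ge k$, we have $\ell/(3\epsilon)\le t\le2\ell/\epsilon$.

**Lemma 3.** *Let $M$ be $(\epsilon,\delta_0)$-private. Let $C$ and the inputs $q^x$, for $x\in\{0,1\}^\ell$, be jointly random, with $d(q^x,q^{x'})\le t$ always. Then $\Pr[M(C,q^x)=x]<0.74$ for some $x$. In particular, every margin of $M$ is at least $t/2$.*

To go beyond $t/2$, we need inputs that are within distance $t$ of each other but appear to have distance to disagreement $Lt$, for a large integer $L$.

Let $\Lambda=\{-L+1,-L+3,\dots,L-1\}$, a set of $L$ integers. Choose $u^0\in\Lambda^n$ and $w\in\{\pm1\}^n$ uniformly and independently, and put
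$$u^1=u^0+w,\qquad E=\{i:|u^1_i|=L\}.$$
We call the elements of $E$ *extreme* coordinates. For $b\in\{\pm1\}^n$, define the conjunction
$$A(b)=\big[\,b_i=\operatorname{sgn}u^1_i\text{ for all }i\in E\,\big].$$

**Lemma 4.**

1. *Each coordinate is extreme with probability $1/L$, independently of the others. On $E$ we have $w_i=\operatorname{sgn}u^1_i$.*
2. *Given $u^1$, the signs $w_i$ for $i\notin E$ are independent and uniform.*
3. *$A(\operatorname{sgn}q)=1$ whenever $\|q-tu^1\|_\infty<Lt$.*

Now consider the function that accepts $b$ when $A(b)=1$ and $\langle w,b\rangle\ge n/(4L)$. Suppose $n$ is much larger than $L^2$.

An observer who knows only $u^0$ cannot find a vector so correlated with $w$. To this observer the function looks identically $0$.

An observer who knows only $u^1$ can satisfy $A$, but doing so contributes about $n/L$ to the correlation. Cancelling that contribution would require guessing the remaining signs of $w$. To this observer the function looks like $A$.

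Accuracy thus forces the answer $0$ at $tu^0$ and the answer $1$ at $tu^1$. Using $\ell$ independent copies gives the following theorem. A *black-box privatizer* has only oracle access to $C$, and must be private and accurate for every function $C$. Its running time is unrestricted.

**Theorem 5.** *If an $(\epsilon,\delta_0)$-private black-box privatizer makes at most $K\ge1$ calls and has margin $\alpha$, then*
$$\alpha\ \ge\ \frac1{34\,\epsilon}\sqrt{\frac{m\ell}{\lceil\ln(200\,\ell K)\rceil}}.$$

For one output bit, a margin of $O(1/\epsilon)$ therefore requires $2^{\Omega(m)}$ calls.

## 5 The Lower Bound for Programs

### 5.1 Cryptographic assumptions

Indistinguishability always refers to nonuniform distinguishers of polynomial size.

**Assumption 1.**

- *Obfuscation.* There is a probabilistic polynomial-time algorithm $\mathcal O$ such that $\mathcal O(1^m,C)$ always computes the same function as $C$. If $C_m$ and $C'_m$ have equal size $\mathrm{poly}(m)$ and compute the same function, then $\mathcal O(1^m,C_m)$ and $\mathcal O(1^m,C'_m)$ are indistinguishable.
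- *Generator.* There is a polynomial-time injective map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, for each $\kappa$, whose output on a uniform seed is indistinguishable from uniform.

The first notion is due to Barak et al. [BGI+01]. Jain, Lin and Sahai [JLS21] construct it from well-studied assumptions. The second follows from any one-way permutation.

### 5.2 A code with two decoding rules

We shall derive $w$ from a short seed $s$, in such a way that any point exposing one of the two deceptions above reveals $s$. The first ingredient is a hash function that is decoded one prefix at a time, as in sequential decoding of tree codes.

Let $h$ map nonempty binary strings of length at most $\kappa$ to $[Q]$. For $S\subseteq[Q]$, let $T(S)$ be the set of such strings all of whose nonempty prefixes are mapped into $S$.

**Lemma 6.** *Let $Q$ be a power of two with $4\le Q\le2^\kappa$. There is an $h$ such that $|T(S)|<2Q$ whenever $|S|\le Q/8$. Both $h$ and the map $S\mapsto T(S)$ on these sets have circuits of size $\mathrm{poly}(Q,\kappa)$.*

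Given positive integers $\kappa$ and $L$, set
$$N=32\kappa L^2,\qquad n=\kappa^2N,\qquad\tau=8\kappa L.$$
Arrange the $n$ coordinates in a $\kappa\times\kappa$ grid of blocks of length $N$. Write $\langle\cdot,\cdot\rangle_{a,a'}$ for the inner product restricted to the block in row $a$ and column $a'$.

**Lemma 7.** *Suppose $e^\kappa\ge6(32n)^2$. There are circuits of size $\mathrm{poly}(n)$ for a map $\mathrm{Enc}:\{0,1\}^\kappa\to\{\pm1\}^n$ and for a map $\mathrm{Dec}$ from $\{-1,0,1\}^n$ to lists of seeds, with the following property. For all $s$ and $z$, if the set of blocks satisfying*
$$\langle\mathrm{Enc}(s),z\rangle_{a,a'}\ge\tau$$
*contains a whole row, or meets every row, then $s\in\mathrm{Dec}(z)$.*

The two rules are complementary. If a set of blocks contains no whole row, then its complement meets every row.

### 5.3 One function, two implementations

Choose $s\in\{0,1\}^\kappa$, $r\in\{\pm1\}^n$ and $u^0\in\Lambda^n$ uniformly and independently. Put $w=r\odot\mathrm{Enc}(s)$. For each fixed $s$, the pair $(u^0,w)$ has the distribution used in Section 4, and we define $u^1$, $E$ and $A$ as there. Let $r^\circ$ equal $r$ outside $E$ and $0$ on $E$. Define
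$$g(b)=A(b)\ \wedge\ \big[\,\exists a\ \forall a':\ \langle w,b\rangle_{a,a'}\ge\tau\,\big].$$

We give two circuits for $g$. Each contains a string $y$, which is meant to be $G(s)$.

**Circuit $C^0[u^0,r,y]$ on input $b$.** Search $\mathrm{Dec}(r\odot b)$ for a seed $s'$ with $G(s')=y$. If there is none, return $0$. Otherwise reconstruct $w=r\odot\mathrm{Enc}(s')$ and $u^1=u^0+w$, and return $g(b)$.

**Circuit $C^1[u^1,r^\circ,y]$ on input $b$.** Search $\mathrm{Dec}(-r^\circ\odot b)$ for a seed $s'$ with $G(s')=y$. If there is none, return $A(b)$. Otherwise reconstruct $w$ as $r^\circ\odot\mathrm{Enc}(s')$ outside $E$ and as $\operatorname{sgn}u^1$ on $E$, and return $g(b)$.

**Lemma 8.**

1. *The pair $(u^0,r)$ is independent of $s$. So is the pair $(u^1,r^\circ)$.*
2. *If $y=G(s)$, then $C^0$ computes $g$. Except with probability $\kappa^2e^{-4\kappa L}$ over the construction, $C^1$ also computes $g$ on all inputs.*
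3. *If $y$ is outside the range of $G$, then $C^0$ computes $0$ and $C^1$ computes $A$.*

An obfuscation of $g$ can thus be viewed as an obfuscation of either circuit. In either view, $y$ can then be replaced by a uniform string, a step familiar from Sahai and Waters [SW14]. This yields our main result.

**Theorem 9.** *Under Assumption 1, for every $\zeta\in(0,1)$ there is a polynomial $p$ with the following property. Let $1\le\ell\le m$ and $2^{-m}\le\epsilon\le1$. If an efficient family of $(\epsilon,\delta_0)$-private privatizers for size $p(m)$ has margin $\alpha$, then for all sufficiently large $m$,*
$$\alpha\ \ge\ m^{-\zeta}\,\frac{\sqrt{m\ell}}{\epsilon}.$$

The proof uses accuracy only for circuits in which each output bit is equivalent to $0$ or to a conjunction of literals. Given explicitly, such a conjunction is just the test performed by $\mathsf{AboveThreshold}$, with some queries negated.

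*Remark.* Hardness is much easier to prove if $\delta=0$ and the privatizer may never err on constant circuits. Take $\ell=1$. If $C(b)=1$, then accuracy at $(\lfloor\alpha\rfloor+1)b$ and group privacy give $\Pr[M(C,0)=1]\ge\frac34e^{-\epsilon(\alpha+1)}$. So $O(e^{\epsilon(\alpha+1)})$ exact samples decide satisfiability. Georgiev and Hopkins [GH22] prove a related hardness result for very small error probabilities. This argument fails at constant $\beta$, which is the case Theorem 9 addresses.

### 5.4 $\mathsf{DiPWhile+}$ programs

A $\mathsf{DiPWhile+}$ program can receive $C$ through public finite-domain inputs and $q$ through real inputs. We count rational constants in binary, and require the finite-domain functions of a program to be given by circuits that count towards its size.

**Corollary 10.** *Let $\ell=1$, fix $\epsilon\in(0,1]$ and $\zeta\in(0,1/2)$, and let $p$ be as in Theorem 9.*

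1. *There are polynomial-size $\mathsf{DiPWhile+}$ privatizers for size $p(m)$, with one Laplace sample and one loop, that are $\epsilon$-private and $(\alpha,\frac12e^{-\epsilon\alpha},0)$-accurate for every $\alpha\ge0$.*
2. *Under Assumption 1, polynomial-size loop-free $\mathsf{DiPWhile+}$ privatizers for size $p(m)$ that are $\epsilon$-private and sample only Laplace variables have margin at least $m^{1/2-\zeta}/\epsilon$ for all large $m$.*

## 6 Databases

So far the mechanism has seen only query answers. We now let it see the data. An input is a database of $n$ rows of $n^2$ bits each, and $d$ counts the rows in which two databases differ. The ideal program is a circuit from databases to $\{0,1\}^\ell$. Definition 3 applies with $n$ in place of $m$.

Here $\mathsf{dd}>\alpha$ says that the answer survives the corruption of any $\alpha$ rows. The mechanism of Proposition 1, run with $\epsilon/2$, is $\epsilon$-private and has margin $2\ln(3k)/\epsilon$. Efficient mechanisms can be far worse.

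**Theorem 11.** *Under Assumption 1, for every $\zeta\in(0,1)$ there is a polynomial $p$ with the following property. Let $1\le\ell\le n$, $0<\epsilon\le1$ and $\ell/\epsilon\ge n^\zeta$. If an efficient family of $(\epsilon,\delta_0)$-private database privatizers for size $p(n)$ has margin $\alpha$, then $\alpha>n/16$ for all sufficiently large $n$.*

For example, take $\epsilon=1$ and $\ell=\lceil n^\zeta\rceil$. An unrestricted privatizer only needs the answer to survive $O(n^\zeta)$ corruptions. For an efficient privatizer, $n/16$ corruptions are not enough.

## 7 Related Work

*Black-box privacy.* The closest work is by Linder, Raskhodnikova, Smith and Steinke [LRSS25]. They privately evaluate a black-box function of a database, and prove a query lower bound of $n^{\Omega(\epsilon^{-1}\log\min(k/\beta,1/\delta))}$. Their proof also confronts the mechanism with nearby inputs that it cannot tell from inputs on which accuracy is promised. Steinke and Steinke [SS26] give a trade-off between data and oracle calls, and Brown et al. [BLMS26] give efficient algorithms for monotone statistics. The lower bounds in these papers count oracle calls. Theorems 9 and 11 apply when the code is available. Theorem 11 can be read as a counterpart of the bound in [LRSS25] for that setting.

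*Fingerprinting and smoothing.* The correlation test in Section 4 is the tracing statistic of fingerprinting codes [Tar03]. Those codes give $\sqrt m$ lower bounds for releasing *all* $m$ query answers [BUV14, SU16]. Our bound shows that an efficient generic mechanism pays nearly this price for one bit. Similar square-root barriers are known for black-box smoothing in certified robustness [BDMZ20] and in optimization [KS21]. Theorem 5 uses ideas of this kind. The main new step is the pair of equivalent circuits in Section 5.

*Cryptographic lower bounds.* Traitor tracing and obfuscation give hardness of releasing many queries [DNRRV09, BZ14]. Ghazi et al. [GIKKM23] lift a query lower bound to a computational one in order to separate computational from statistical privacy. They use differing-inputs obfuscation together with further assumptions. Our decoding argument needs only indistinguishability obfuscation and an injective generator.

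*Robustness and privacy.* Hopkins et al. [HKMN23] and Asi et al. [AUZ23] convert robust estimators into private ones. These conversions are efficient in special cases but not in general. Theorem 11 shows that, under Assumption 1 and in its parameter range, no generic conversion is efficient, even when it is given the code of the robust algorithm.

## 8 Conclusions

The accuracy bound for $\mathsf{Sparse}$ in [BCKSV21] extends to every threshold program if time is unlimited. Under Assumption 1, it does not extend efficiently. The best efficient margin is $\sqrt{m\ell}/\epsilon$, up to a factor $m^\zeta$ for any constant $\zeta>0$, and noise on the queries attains it. An efficient mechanism that does substantially better must rely on special structure in the ideal program.

Three questions remain. Can the loss $m^\zeta$ be made polylogarithmic? Can obfuscation be replaced by a weaker assumption? Does the same exponent hold for a fixed family of circuits, with no public input?

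## A Proofs of Results from Section 3

### A.1 Proof of Proposition 1

Accuracy is immediate, as is privacy when $f_C$ is constant. Otherwise let $q,q'$ be adjacent, with finite distances to disagreement $D,D'$. Write $Z(D)=e^{\epsilon D}+k-1$.

Suppose $f_C(q)=f_C(q')$. Then $D$ and $D'$ are distances to the same set, so $|D-D'|\le1$. If $D\ge D'$, then $1\le Z(D)/Z(D')\le e^{\epsilon(D-D')}$. Hence each output probability changes by a factor of at most $e^\epsilon$.

Suppose $f_C(q)\ne f_C(q')$. The open balls of radii $D$ and $D'$ about $q$ and $q'$ are disjoint, and neither contains the other's centre. So $D+D'\le1$. Each output has probability at most $e^{\epsilon D}/k$ at $q$ and at least $e^{-\epsilon D'}/k$ at $q'$. The ratio is at most $e^\epsilon$. ∎

For databases, the first case is unchanged and the second has $D=D'=1$. This is why Section 6 uses $\epsilon/2$.

### A.2 Proof of Proposition 2

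For $\alpha=\ln(2m/\beta)/\lambda$ we have $\Pr[\|Y\|_\infty>\alpha]\le me^{-\lambda\alpha}=\beta/2$. This proves accuracy.

For privacy, put $\rho=\beta/2$, $R=\ln(k/\rho)>1$ and $v^2=m\lambda^2=\epsilon^2/(8R)$. Let $q,q'$ be adjacent. Let $W$ be the log-likelihood ratio of $q+Y$ against $q'+Y$, evaluated at $q+Y$.

The variable $W$ is a sum of $m$ independent terms in $[-\lambda,\lambda]$. A term with shift $\Delta\le1$ has mean $\lambda\Delta+e^{-\lambda\Delta}-1\le\lambda^2/2$. Thus $\mathbb EW\le v^2/2\le\epsilon/2$, and Hoeffding's inequality gives
$$\mathbb E(W-\epsilon)_+\le\int_{\epsilon/2}^\infty e^{-x^2/2v^2}\,dx\le\frac{2v^2}{\epsilon}e^{-R}\le\frac{\epsilon\rho}{k}.$$

Let $\pi$ and $\pi'$ be the probabilities that $f_C(q+Y)$ and $f_C(q'+Y)$ equal a given output. Then
$$\pi\le e^\epsilon\pi'+\mathbb E(1-e^{\epsilon-W})_+\le e^\epsilon\pi'+\epsilon\rho/k.$$
Since $1+\epsilon\le e^\epsilon$, it follows that $(1-\rho)\pi+\rho/k\le e^\epsilon\big((1-\rho)\pi'+\rho/k\big)$. ∎

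## B Proofs of Results from Section 4

### B.1 Proof of Lemma 3

Let $\mathbf 0$ be the all-zero string. Inputs at distance at most $t$ are joined by $t$ steps of length at most one, both in $\mathbb R^m$ and for databases. Apply group privacy to each outcome of the random construction, and average:
$$\Pr[M(C,q^x)=x]\le e^{\epsilon t}\big(\Pr[M(C,q^{\mathbf 0})=x]+t\delta_0\big).$$
Suppose every success probability is at least $0.74$. Sum over $x\ne\mathbf 0$, using $e^{\epsilon t}\le e(k-1)$ and $(k-1)t\delta_0\le0.01$. This gives
$$0.74\,(k-1)\le e(k-1)(0.26+0.01),$$
which is false because $0.27e<0.74$.

For the last assertion, let $C$ output the first $\ell$ signs as bits. Let $q^x_j=(x_j-\frac12)t$ for $j\le\ell$, with the other coordinates zero. Then $f_C(q^x)=x$ and $\mathsf{dd}(f_C,q^x)=t/2$. A margin below $t/2$ would make every success probability at least $3/4$. ∎

### B.2 Proof of Lemma 4

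We have $u^1_i=L$ exactly when $(u^0_i,w_i)=(L-1,1)$, and symmetrically for $-L$. Each event has probability $1/(2L)$. This proves part 1.

If $i\notin E$, then both $u^1_i-1$ and $u^1_i+1$ lie in $\Lambda$, so the two values of $w_i$ are equally likely. Coordinates are independent, which gives part 2.

The extreme coordinates of $tu^1$ have absolute value $Lt$. A smaller perturbation cannot change their signs, which gives part 3. ∎

We shall use two tail bounds for a set of $N=32\kappa L^2$ coordinates, with $\tau=8\kappa L$. The expected number of extreme coordinates in the set is $4\tau$, so the Chernoff bound gives
$$\Pr[\text{fewer than }2\tau\text{ are extreme}]\le e^{-4\kappa L}.\tag{1}$$
For a fixed $z\in\{-1,0,1\}^N$ and uniform $\xi\in\{\pm1\}^N$, Hoeffding's inequality gives
$$\Pr[\langle\xi,z\rangle\ge\tau]\le e^{-\tau^2/2N}=e^{-\kappa}.\tag{2}$$

### B.3 Proof of Theorem 5

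Put $\kappa=\lceil\ln(200\ell K)\rceil$, $\mu=\sqrt{m/(32\kappa\ell)}$ and $L=\lfloor\mu\rfloor$. It suffices to prove $\alpha\ge\mu t/2$, because $t\ge\ell/(3\epsilon)$ and $6\sqrt{32}<34$. If $L=0$, this follows from Lemma 3. Otherwise $L\ge\mu/2$, and we show that $\alpha\ge Lt$.

Suppose $\alpha<Lt$. Take $\ell$ independent copies of the construction in Section 4, on disjoint groups of $N=32\kappa L^2$ coordinates. They fit because $\ell N\le m$. Let bit $j$ of $C$ be
$$A_j(b)\wedge[\langle w_j,b\rangle\ge\tau],$$
evaluated on group $j$. For $x\in\{0,1\}^\ell$, put
$$q^x=t\cdot(u_1^{x_1},\dots,u_\ell^{x_\ell},0,\dots,0).\tag{3}$$
These inputs are pairwise within distance $t$.

Fix $x$. Let $\widetilde C$ be the function whose bit $j$ is $0$ if $x_j=0$ and is $A_j$ if $x_j=1$. It is determined by $q^x$. By Lemma 4, $f_{\widetilde C}(q^x)=x$ and $\mathsf{dd}(f_{\widetilde C},q^x)\ge Lt>\alpha$. So $M$ outputs $x$ with probability at least $3/4$ when its oracle is $\widetilde C$.

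Condition on $q^x$ and the coins of $M$. This fixes the calls made in the run with $\widetilde C$. Consider one call $b$ and one bit $j$.

- If $x_j=0$, the two oracles differ only if $\langle w_j,b\rangle\ge\tau$. The vector $w_j$ is still uniform, so by (2) this has probability at most $e^{-\kappa}$.
- If $x_j=1$ and $|E_j|\ge2\tau$, they differ only if $A_j(b)=1$ and $\langle w_j,b\rangle<\tau$. The coordinates outside $E_j$ must then contribute less than $-\tau$. By Lemma 4(2) and (2), this has probability at most $e^{-\kappa}$.

Using (1), the runs with $C$ and $\widetilde C$ differ with probability at most $\ell Ke^{-\kappa}+\ell e^{-4\kappa L}\le0.01$. Hence $M$ outputs $x$ with probability at least $0.74$ when its oracle is $C$. This holds for every $x$, contradicting Lemma 3. ∎

## C Proofs of Results from Section 5

### C.1 Proof of Lemma 6

Identify the strings with distinct elements of the field of order $2^{\kappa+1}$. Let $h$ evaluate a uniformly random polynomial of degree less than $2Q$ and keep $\log_2Q$ bits. Its values are uniform and $2Q$-wise independent.

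The set $T(S)$ is closed under taking nonempty prefixes. If it has at least $2Q$ elements, it contains a subset of exactly $2Q$ elements with the same closure property. Adding the empty string turns this subset into a binary tree with $2Q+1$ nodes. There are at most $4^{2Q+1}$ such trees.

For a fixed $S$ of size at most $Q/8$, a given subset is mapped into $S$ with probability at most $8^{-2Q}$. A union bound over $S$ and the trees bounds the failure probability by
$$2^Q\cdot4^{2Q+1}\cdot8^{-2Q}=2^{2-Q}<1.$$
Fix a successful $h$. Breadth-first search lists $T(S)$ with $O(Q)$ evaluations of $h$. ∎

### C.2 Proof of Lemma 7

Let $Q$ be the least power of two that is at least $16n$. Then $Q<32n$, so $e^\kappa\ge6Q^2$ and $Q\le2^\kappa$. Take $h$ from Lemma 6.

Choose a table $I:[Q]^2\to\{\pm1\}^N$ uniformly at random. Say that a pair $(\sigma,\sigma')$ *matches* $z\in\{-1,0,1\}^N$ if $\langle I(\sigma,\sigma'),z\rangle\ge\tau$. By (2), the probability that some $z$ is matched by $N$ distinct pairs is at most
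$$3^NQ^{2N}e^{-\kappa N}\le2^{-N}.$$
Fix a table for which this does not happen. It has size $\mathrm{poly}(n)$.

For a seed $s$, put $\sigma_a=h(s_1\cdots s_a)$. Define block $(a,a')$ of $\mathrm{Enc}(s)$ to be $I(\sigma_a,\sigma_{a'})$.

To decode $z$, find all pairs that match some block of $z$. Let $S$ be the set of symbols occurring in these pairs. Then $|S|\le2\kappa^2N=2n\le Q/8$. Return the strings of length $\kappa$ in $T(S)$.

If the stated inequality holds throughout some row, then $\sigma_{a'}\in S$ for every $a'$. If it holds somewhere in every row, then $\sigma_a\in S$ for every $a$. In either case $s\in T(S)$. ∎

### C.3 Proof of Lemma 8

*Part 1.* The first assertion holds by construction. For the second, fix $s$. The distribution of $u^1$ does not depend on $s$. By Lemma 4(2), given $u^1$, the signs $r_i=w_i\,\mathrm{Enc}(s)_i$ for $i\notin E$ are independent and uniform. The other entries of $r^\circ$ are zero. So the joint distribution of $(u^1,r^\circ)$ does not depend on $s$.

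*Part 2.* Since $G$ is injective, any seed found by either circuit is $s$. The circuit then reconstructs $w$ correctly and returns $g(b)$. It remains to check the inputs on which no seed is found.

Consider $C^0$. If $g(b)=1$, then
$$\langle\mathrm{Enc}(s),r\odot b\rangle_{a,a'}=\langle w,b\rangle_{a,a'}\ge\tau$$
throughout some row, so Lemma 7 shows that $s$ is found. Hence the default answer $0$ is correct.

Consider $C^1$. By (1), except with probability $\kappa^2e^{-4\kappa L}$, every block contains at least $2\tau$ extreme coordinates. Assume this. The default answer $A(b)$ differs from $g(b)$ only if $A(b)=1$ and every row contains a block with $\langle w,b\rangle_{a,a'}<\tau$.

Let $E_{a,a'}$ be the set of extreme coordinates in such a block. Since $A(b)=1$, we have $w_ib_i=1$ on $E_{a,a'}$. Therefore
$$\langle\mathrm{Enc}(s),-r^\circ\odot b\rangle_{a,a'}=|E_{a,a'}|-\langle w,b\rangle_{a,a'}>\tau.$$
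These blocks meet every row, so Lemma 7 shows that $s$ is found. Hence the default answer is used only when it is correct.

*Part 3.* No seed is ever found, so each circuit returns its default answer. ∎

### C.4 Proof of Theorem 9

Put $\kappa=\lceil m^{\zeta/2}\rceil$, $\mu=\sqrt{m/(32\kappa^3\ell)}$ and $L=\lfloor\mu\rfloor$. It suffices to prove $\alpha\ge\mu t/2$ for large $m$, because
$$\frac{\mu t}{2}\ge\frac{\sqrt{m\ell}}{34\,\kappa^{3/2}\epsilon}\ge m^{-\zeta}\frac{\sqrt{m\ell}}{\epsilon}.$$
If $L=0$, this follows from Lemma 3. Otherwise it suffices to prove $\alpha\ge Lt$. Suppose instead that $L\ge1$ and $\alpha<Lt$ for infinitely many $m$, and consider these $m$.

The construction of Section 5.3 uses $n=32\kappa^3L^2\le m/\ell$ coordinates. The hypothesis of Lemma 7 holds for large $m$. Take $\ell$ independent copies on disjoint groups of coordinates, and define $q^x$ by (3).

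All circuits below have size $\mathrm{poly}(m)$. Pad them to a common size before obfuscating. Choose $p(m)$ to bound both the size of the obfuscations and the bit length of the entries of $q^x$. Since $\epsilon\ge2^{-m}$, one polynomial works for all permitted $\ell$ and $\epsilon$. Let
$$C^*=\mathcal O\big(1^m,(g_1,\dots,g_\ell)\big).$$

Fix $x\in\{0,1\}^\ell$. We compare three distributions on pairs consisting of a circuit and an input.

- $H_0$ is $(C^*,q^x)$.
- $H_1$ replaces each $g_j$, before obfuscation, by the circuit $C_j^{x_j}$ with $y_j=G(s_j)$.
- $H_2$ is the same as $H_1$, except that the $y_j$ are independent uniform strings.

*$H_0$ and $H_1$ are indistinguishable.* By Lemma 8(2), the two circuits being obfuscated compute the same function, except with probability $\ell\kappa^2e^{-4\kappa L}$. This is negligible in $m$. Fix any outcome of the construction for which they agree. Then $q^x$ is fixed and can be given to a distinguisher as advice. Security of $\mathcal O$ applies.

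*$H_1$ and $H_2$ are indistinguishable.* The input $q^x$, and all data in the circuits other than the $y_j$, are determined by the pairs $(u_j^0,r_j)$ for $x_j=0$ and $(u_j^1,r_j^\circ)$ for $x_j=1$. By Lemma 8(1), these pairs are independent of the seeds. We can therefore replace the strings $G(s_j)$ by uniform strings one at a time. Security of $G$ applies, since $m\le\mathrm{poly}(\kappa)$.

*The privatizer succeeds in $H_2$.* Except with probability $\ell2^{-\kappa}$, no $y_j$ is in the range of $G$. By Lemma 8(3), bit $j$ of the obfuscated circuit is then $0$ if $x_j=0$ and $A_j$ if $x_j=1$. By Lemma 4(3), the ideal answer at $q^x$ is $x$, and the distance to disagreement is at least $Lt>\alpha$. So $M$ outputs $x$ with probability at least $3/4-o(1)$.

Running the efficient sampler for $M$ and comparing its output with $x$ is a polynomial-size test. Hence
$$\Pr[M(C^*,q^x)=x]\ge3/4-o(1).$$
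The error term is uniform in $x$, since a worst $x$ for each $m$ can be given as advice. The distribution of $C^*$ does not depend on $x$, and the $q^x$ are pairwise within distance $t$. For large $m$ this contradicts Lemma 3. ∎

### C.5 Proof of Corollary 10

*Part 1.* Sample $Y$ from $\mathsf{Lap}(\epsilon)$. Store in Boolean variables the signs of the $q_i$ and the set $F=\{i:|q_i|\le|Y|\}$. One loop then enumerates all sign vectors that agree with $\operatorname{sgn}q$ outside $F$, and evaluates $C$ on each with a universal circuit. If all values agree, output that value. Otherwise output $[Y\ge0]$. No real variable is assigned inside the loop, so this is a $\mathsf{DiPWhile+}$ program of polynomial size.

Let $D=\mathsf{dd}(f_C,q)$. The values agree exactly when $|Y|<D$. The sign of $Y$ is independent of $|Y|$, so the error probability is $\frac12e^{-\epsilon D}$. This proves accuracy, and privacy when $C$ is constant.

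Otherwise put $\widehat D=D$ if $f_C(q)=1$ and $\widehat D=-D$ if not. The output has the distribution of $[\widehat D+Y\ge0]$. The two cases in Appendix A.1 show that $\widehat D$ changes by at most one between adjacent inputs. Privacy follows from that of the Laplace mechanism.

*Part 2.* By Theorem 9, it is enough to show that such programs are efficient. Fix $C$ and an integer input $q$. Every real comparison tests the sign of an affine form in the Laplace noises. Over all executions there are at most $2^{\mathrm{poly}(m)}$ such forms, and their coefficients are rationals of polynomial bit length.

Constant forms are evaluated exactly. Every other form has a density bounded by $2^{\mathrm{poly}(m)}$. A union bound shows that approximating the noises to a sufficiently large polynomial number of bits changes some comparison with probability $o(1)$. The resulting simulation has polynomial size. ∎

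## D Proof of Theorem 11

Suppose $\alpha\le n/16$ for infinitely many $n$, and consider large such $n$. Put $\kappa=\lceil n^{\zeta/2}\rceil$. Then $\kappa\le t$, since $t\ge\ell/(3\epsilon)\ge n^\zeta/3$. Let $Q$ be the largest power of two not exceeding $n$, so that $n/16<Q/8$. Take $h$ from Lemma 6.

Choose a uniform seed $s\in\{0,1\}^\kappa$, and define a hidden set of rows
$$J=\{h(s_1\cdots s_a):a\in[\kappa]\}.$$
For every $S\subseteq[Q]$, we have $s\in T(S)$ if and only if $J\subseteq S$.

Use $\ell$ columns of $\kappa$ bits each, and set the remaining bits of each row to zero. For each $j\in[\ell]$, choose a uniform column $X_j^1\in(\{0,1\}^\kappa)^n$. Obtain $X_j^0$ from it by resampling the entries in $J$. Let $X^x$ be the database whose column $j$ is $X_j^{x_j}$. All these databases agree outside $J$, so they are pairwise within distance $t$.

Let $B_j(Z)$ say that column $j$ of $Z$ differs from $X_j^1$ in at most $n/16$ rows. Define
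$$g_j(Z)=B_j(Z)\wedge\big[\text{column }j\text{ of }Z\text{ agrees with }X_j^1\text{ in some row of }J\big].$$
Let $C^*$ be an obfuscation of $(g_1,\dots,g_\ell)$. As before, pad all circuits to a common polynomial size, and let $p$ bound the size of their obfuscations.

Fix $x$. We change the distribution of $(C^*,X^x)$ in four indistinguishable steps.

1. Replace each $g_j$ by an equivalent circuit, using security of $\mathcal O$.
   - If $x_j=0$, the circuit stores $J$, the entries of $X_j^0$ outside $J$, and the strings $G(X^1_{j,i})$ for $i\in J$. It tests agreement with $X^1_j$ in a row of $J$ by applying $G$. This is correct because $G$ is injective.
   - If $x_j=1$, the circuit stores $X_j^1$ and $y=G(s)$. It rejects if $B_j$ fails. Otherwise it forms the set $S\subseteq[Q]$ of differing rows among the first $Q$, which has size at most $Q/8$. It rejects exactly when $T(S)$ contains a string $s'$ of length $\kappa$ with $G(s')=y$. This happens exactly when $J\subseteq S$, as required.

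2. For each $j$ with $x_j=0$, replace the stored strings $G(X^1_{j,i})$ by uniform strings. Their seeds are uniform and independent of $s$, of $X^x$, and of all other stored data. So security of $G$ applies.

3. Except with probability $\ell\kappa2^{-\kappa}$, none of these uniform strings is in the range of $G$. The circuits with $x_j=0$ then always reject. Replace them by the zero circuit, using security of $\mathcal O$.

4. The database $X^x$ is independent of $s$, and $s$ now enters the circuit only through $y$. Replace $y$ by a uniform string, using security of $G$.

After the last step, except with probability $2^{-\kappa}$, bit $j$ of the circuit is $0$ if $x_j=0$ and $B_j$ if $x_j=1$. Its value is then $x$ on every database within distance $n/16$ of $X^x$. The distance to disagreement therefore exceeds $n/16\ge\alpha$, and $M$ outputs $x$ with probability at least $3/4-o(1)$.

Since $M$ is efficient, $\Pr[M(C^*,X^x)=x]\ge3/4-o(1)$ as well, uniformly in $x$. This contradicts Lemma 3. ∎
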